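# The Cost of Changing the Prior at Query Time in Hierarchical Semantic Indexing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical semantic indexing compares two images by $x^TSy$, where $x$ and $y$ are distributions over classes and the prior matrix $S$ comes from a weighted class hierarchy. The prior can be replaced without retraining any classifier. We ask what it costs to replace it without rebuilding the index.

Suppose the tree is fixed, a query may increase each edge weight by a factor of at most $B$, and results must be correct up to additive error $\varepsilon$. For $n$ images we construct an index whose storage per image and work per result are $\min\{B+1,\log(n/\varepsilon)\}^{O(1/\varepsilon)}$, apart from the cost of processing the tree. In particular, for a fixed prior and fixed $\varepsilon$, linear space suffices for query time independent of $n$.

For small $\varepsilon$ and $\log n\ge\varepsilon^{-3}$, this bound is optimal up to the constant in the exponent among indexes that read their results from contiguous lists. The lower bound uses algebraic-geometry codes. If the query may also replace the tree, then under SETH no index built in polynomial time has query time $O(n^{0.99})$ for every constant $\varepsilon$.

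## 1. Introduction

This paper studies retrieval when the notion of similarity arrives with the query. A biologist may regard a horse and a donkey as very different, while a picture editor regards them as interchangeable. The two agree on the taxonomy and disagree on its weights. Can one index serve both?

The question comes from the system of Deng, Berg and Fei-Fei [10]. They separate the learned class probabilities from a prior matrix $S$, and observe that $S$ can then be exchanged at retrieval time with no new training. Their hash functions, however, are constructed from $S$. The classifiers survive a change of prior, but the guarantee for the hash tables does not.

We measure the cost of an index by its *overhead*, a common bound on the entries stored per image, the lists opened per query, and the entries read per result (Sec. 3.2). Let $B$ be the largest factor by which a query may amplify an edge of a reference hierarchy. **For sufficiently small additive error $\varepsilon$ and $\log n\ge\varepsilon^{-3}$, the optimal worst-case overhead is**

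$$\min\{B+1,\ \log n\}^{\Theta(1/\varepsilon)}.$$

The same bounds settle three natural cases, under the same conditions.

| What the query may change | Optimal overhead |
|---|---|
| Nothing | $2^{\Theta(1/\varepsilon)}$ |
| All weights of a tree of height at most $H\le\log n$ | $(H+1)^{\Theta(1/\varepsilon)}$ |
| All weights of an arbitrary tree | $(\log n)^{\Theta(1/\varepsilon)}$ |

Even the first row appears to be new. At fixed accuracy, the general guarantees for hashing cost a power of $n$ in space or in query time. **For a fixed hierarchical prior, our overhead is independent of the number of images, the number of classes and the depth of the tree.**

The results are theoretical. The constants in the exponents are far from practical, and we report no experiments. We treat mutually exclusive classes, and an additive guarantee is informative only when the best similarities exceed $\varepsilon$.

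## 2. Related Work

We discuss inner product search, query-time weights, and lower bounds for indexing.

A hierarchical prior is positive semidefinite, so retrieval with a fixed prior is a case of maximum inner product search. That problem reduces to near neighbor search [20], where the optimal hashing trade-offs have overhead polynomial in $n$ [3]. The general bounds for set similarity [1] and recent data-dependent methods [2] have the same form. We avoid this cost by using the fact that both arguments are probability vectors. The closest algorithmic idea is to index a small set under its subsets, as in [9]. On a tree, the direct analogue lists tuples of ancestors and pays for the depth. Our main algorithmic step removes that dependence. We also use the low discrepancy of ordered samples on a hierarchy [8], and range trees [4].

Weights chosen at query time have been studied for combinations of metrics [5], for text fields [13], and for weighted Euclidean distance by hashing [17]. Gokhale *et al.* [14] bound the dimension needed to represent ancestry by inner products. We know of no earlier bounds on the cost of reweighting a hierarchical prior.

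Our index model is a version of indexability [16], and our counting of nearby pairs follows Chazelle [6]. His lower bound for orthogonal range reporting has an exponent linear in the dimension $d$, but it concerns exact answers. In the natural encoding of a box query as a hierarchical similarity, one violated coordinate changes the score by only $1/d^2$. That route gives an exponent of order $1/\sqrt\varepsilon$. To reach $1/\varepsilon$ we build instances in which every wrong point violates a constant fraction of the coordinates. The construction adapts the multiplicity argument of Guruswami and Sudan [15] and uses the curves of Garcia and Stichtenoth [12]. Rubinstein [19] earlier used such codes, in a different way, to create gaps for near neighbor search. The bounds in Sec. 5.2 are short reductions from his theorem and from Pătraşcu's [18].

## 3. Retrieval with a Changing Prior

### 3.1. Reweighting a hierarchy

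Let $T$ be a rooted tree with $|T|$ nodes whose leaves are the $K$ classes. A node counts as its own ancestor, and $\pi(u,v)$ denotes the lowest common ancestor. A *prior* is a function $\xi:T\to[0,1]$ that does not decrease from parent to child. As in [10], it defines

$$Sim(x,y)=x^TSy,\qquad S_{uv}=\xi(\pi(u,v)),$$

for probability vectors $x,y$ on the leaves.

The weight of the edge above $v$ is $\Delta\xi(v)=\xi(v)-\xi(\mathrm{parent}(v))$. The index is built knowing $T$, a reference prior $\xi_0$ and a positive integer $B$. A prior $\xi$ is *admissible* if $\Delta\xi\le B\,\Delta\xi_0$ on every edge. We write $B=\infty$ when all priors are admissible. The case $B=1$ includes the fixed prior $\xi_0$. On a tree of height $H$, taking $\xi_0=\mathrm{depth}/H$ and $B=H$ admits every prior.

A query consists of $y$, an admissible $\xi$, and a number $k\le n$. An *$\varepsilon$-correct answer* is a list of $k$ distinct images in which, for each $i$, the $i$th image has similarity at least the $i$th largest similarity in the database minus $\varepsilon$.

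### 3.2. Measuring an index

Hash tables, inverted files and partition trees store lists of image identifiers and read a few of them per query. We picture all the lists laid out in one array. The index has overhead $\Gamma$ if the array has at most $\Gamma n$ entries and each query finds its answer in at most $\Gamma$ contiguous runs of total length at most $\Gamma k$ (Definition A.1).

The lower bound allows any data-dependent layout and charges nothing for locating the runs. It does not cover methods that make a separate jump for each result. The upper bound also holds for actual running time. Throughout, logarithms are base 2 and

$$\Lambda=\min\{B+1,\ \log(n/\varepsilon)\}.$$

## 4. Efficient indexing

Our first result is the following. *For every tree, reference prior and database, there is an $\varepsilon$-correct index for all admissible priors with overhead $\Lambda^{O(1/\varepsilon)}$ and query time $O(|T|/\varepsilon)+\Lambda^{O(1/\varepsilon)}k$ (Theorem A.6).*

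We first replace each probability vector by $m=O(1/\varepsilon)$ sample leaves, chosen independently of the prior. An image is filed under *patterns*, each naming one ancestor per sample. For example, one pattern might say "two equines and a vehicle". A pattern certifies a lower bound on the sampled similarity of every image filed under it. The query scores the patterns relevant to it and opens their lists in order of score.

The difficulty is to find a few patterns per image that work for all queries. The ancestors that matter depend on where the query's mass lies. We let the query walk down the tree, advancing $\xi_0$ by $1/c$ whenever $c$ of its samples lie below it. This produces at most $2m$ landmarks, whatever the depth. Their levels can be recovered from a bracket word of length $O(m)$, so an image can prepare for every query by trying every such word. Dividing each step into $B$ parts handles reweighting. When $B$ is large, a range tree over the leaves is cheaper.

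## 5. Lower bounds

### 5.1. List indexes

The upper bound has the right form. *If $\varepsilon$ is below an absolute constant and $\log n\ge\varepsilon^{-3}$, then some tree of height at most $B$, reference prior and database force overhead $\Lambda^{\Omega(1/\varepsilon)}$. For $B=1$ this already holds with $S=I$ (Theorem A.9).*

The hard queries ask for $k=\Lambda^{\Theta(1/\varepsilon)}$ results. Each has only one correct set of results, and two such sets share at most one image. An array cannot keep many such sets together without storing many copies of each image.

The images are tuples of polynomials over an algebraic curve. Each branch of the hierarchy groups them by their order of agreement at one point, and the query's weights specify the order required on each branch. We show that a polynomial meeting all but a small fraction of these requirements is unique up to a scalar.

Ordering the leaves of each of the $d$ branches turns images into points of $\mathbb R^d$ and queries into boxes. Every point outside such a box violates at least $d/512$ coordinates, which is the gap that exact range searching bounds lack.

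### 5.2. Other data structures

Three weaker statements hold outside the list model, already for $k=1$ (Proposition A.10). The first two assume the Strong Exponential Time Hypothesis (SETH) and polynomial construction time.

1. *For a fixed prior, the factor $2^{O(1/\varepsilon)}$ in query time cannot be reduced to $2^{o(1/\varepsilon)}$.*
2. *If the query supplies the tree, then for every $\delta>0$ some constant $\varepsilon$ rules out query time $O(n^{1-\delta})$.*
3. *For $B=\infty$ and $\varepsilon<1/16$, any structure with $n\,\mathrm{polylog}\,n$ words of $O(\log n)$ bits needs $\Omega(\log n/\log\log n)$ probes on some tree.*

## 6. Conclusion

At fixed additive accuracy, a fixed hierarchical prior can be indexed with constant overhead. Amplifying its weights by a factor $B$ costs a polynomial in $B$, and the cost stops growing once it is polylogarithmic in $n$. For list indexes, small $\varepsilon$ and large databases, we determined the exponent up to a constant factor. Replacing the tree is much harder, assuming SETH. The constant in the exponent remains open, as does a matching lower bound for unrestricted data structures.

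## A. Proofs

**Definition A.1.** A *list index with overhead $\Gamma$* is an array of at most $\Gamma n$ image identifiers together with a query rule. For a query $(y,\xi,k)$, the rule selects at most $\Gamma$ contiguous runs of total length at most $\Gamma k$, and outputs $k$ images that occur in them. The index is *$\varepsilon$-correct* if its outputs are. In lower bounds we also allow randomized indexes that are correct on each query with probability at least $1/2$.

### A.1. The upper bound

Put $m=\lceil5/\varepsilon\rceil$. Order the leaves depth first, so that the leaves below any node form an interval. The *$i$th sample* of a probability vector, for $1\le i\le m$, is the first leaf at which its cumulative mass reaches $i/m$.

Write $u_1,\dots,u_m$ for the samples of an image $x$ and $q_1,\dots,q_m$ for those of the query $y$. For a node $v$, let

$$w(v)=\frac1m\sum_{j=1}^m\xi(\pi(v,q_j)).$$

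This function does not decrease from parent to child.

**Lemma A.2.** *For every prior, $\left|Sim(x,y)-\frac1m\sum_iw(u_i)\right|\le2/m$.*

*Proof.* Let $x(v)$ be the mass of $x$ below $v$, and set $\Delta\xi(\mathrm{root})=\xi(\mathrm{root})$. Then

$$Sim(x,y)=\sum_v\Delta\xi(v)\,x(v)\,y(v),\qquad \sum_v\Delta\xi(v)\,y(v)=\sum_{\text{leaves }u}y_u\,\xi(u)\le1.$$

Let $\tilde x,\tilde y$ be the empirical distributions of the samples. The number of multiples of $1/m$ in an interval $(\alpha,\beta]$ differs from $m(\beta-\alpha)$ by less than 1. Hence $|x(v)-\tilde x(v)|\le1/m$ for all $v$, and replacing $x$ by $\tilde x$ changes the similarity by at most $1/m$. The same holds for then replacing $y$ by $\tilde y$. Finally, $Sim(\tilde x,\tilde y)=\frac1m\sum_iw(u_i)$. □

Fix a collection of named sets of leaves, called *cells*. A *pattern* is a multiset of $m$ cells. An image *fits* a pattern if the cells can be ordered as $I_1,\dots,I_m$ with $u_i\in I_i$.

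**Lemma A.3.** *Suppose each image is filed under at most $\sigma$ patterns, all of which it fits. Suppose each query has a family $\mathcal F$ of at most $Cm$ cells, with values $\mathrm{val}(I)\le\min_{u\in I}w(u)$, such that every image is filed under some pattern $\{I_1,\dots,I_m\}$ with*

$$I_i\in\mathcal F\quad\text{and}\quad\mathrm{val}(I_i)\ge w(u_i)-1/m\qquad\text{for all }i.$$

*Then there is an $\varepsilon$-correct index with overhead $\max\{\sigma,(e(C+1))^m\}$.*

*Proof.* Store one list, without repetitions, for each pattern in use. The query enumerates the patterns made of cells of $\mathcal F$, of which there are at most $\binom{|\mathcal F|+m}{m}\le(e(C+1))^m$. It scores each by the average value of its cells. It reads their lists in decreasing order of score until it has seen $k$ distinct images, and outputs these in the order seen. At most $k$ entries are read from any list.

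Let $\mathrm{sc}(x)$ be the highest score among the enumerated patterns under which $x$ is filed. The hypotheses give

$$\frac1m\sum_iw(u_i)-\frac1m\le \mathrm{sc}(x)\le\frac1m\sum_iw(u_i).$$

By Lemma A.2, $Sim(x,y)-3/m\le \mathrm{sc}(x)\le Sim(x,y)+2/m$. The $i$th output has the $i$th largest value of $\mathrm{sc}$. Its similarity is therefore at least the $i$th largest similarity minus $5/m$, and $5/m\le\varepsilon$. □

**Lemma A.4.** *For finite $B$, the hypotheses of Lemma A.3 can be met with $\sigma=(4^6B)^m$ and $C=3B$.*

*Proof.* The cells are the nodes of $T$, each standing for the leaves below it, and $\mathrm{val}(v)=w(v)$.

For a leaf $u$ and $0\le t\le\xi_0(u)$, let $A(u,t)$ be the highest ancestor of $u$ with $\xi_0\ge t$. It is undefined for larger $t$. For a given $t$, distinct nodes of this form have disjoint leaf sets. Let $c(v)$ be the number of indices $j$ with $q_j$ below $v$. Call a pair $(v,t)$ *live* if $v=A(u,t)$ for the leaves $u$ below $v$, and $c(v)\ge1$.

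*Landmarks.* Define a tree of live pairs, called landmarks. Its root is $(\mathrm{root},0)$. The children of $(v,t)$ are all live pairs $(v',\,t+1/c(v))$ with $v'$ in the subtree of $v$, possibly $v'=v$. Siblings have disjoint leaf sets. So the landmarks whose node is an ancestor of a given leaf form a path from the root, which we call the *chain* of that leaf.

All levels $t$ lie in $[0,1]$. The sum of $1/c(v)$ along a chain is the last level plus one further term, so it is at most 2. Add these sums over the chains of $q_1,\dots,q_m$. The landmark $(v,t)$ occurs $c(v)$ times and contributes 1 in total. Hence there are at most $2m$ landmarks.

*The family $\mathcal F$.* For each landmark $(v,t)$ and each $r\in\{0,\dots,B-1\}$, include all nodes $v'$ in the subtree of $v$ for which $\big(v',\,t+\frac r{Bc(v)}\big)$ is live.

For a fixed landmark and a fixed $r$, these nodes have disjoint leaf sets, and each lies above some $q_j$. Either the chain of that $q_j$ ends at $(v,t)$, or it continues to a child landmark whose node lies in the subtree of $v'$. So the number of these nodes is at most the number of children of $(v,t)$ plus the number of query chains ending there. Summing gives $|\mathcal F|\le B(2m+m)$.

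*Accuracy.* Let $u$ be any leaf and let $(v,t)$ be the end of its chain. Take the largest $r\le B-1$ for which, with $t^*=t+\frac r{Bc(v)}$, the node $v^*=A(u,t^*)$ is defined and $(v^*,t^*)$ is live. The value $r=0$ qualifies, and $v^*\in\mathcal F$. For every $j$,

$$\xi_0(\pi(u,q_j))<t^*+\frac1{Bc(v)}.\tag{1}$$

Otherwise the next level would give a live pair above $u$. That would contradict the choice of $r$ if $r<B-1$, and would extend the chain if $r=B-1$.

If $q_j$ is not below $v^*$, then $\pi(u,q_j)=\pi(v^*,q_j)$. There are at most $c(v)$ other indices $j$. For each of them $\pi(v^*,q_j)=v^*$, and $\pi(u,q_j)$ lies in the subtree of $v^*$. Admissibility, (1) and $\xi_0(v^*)\ge t^*$ give

$$\xi(\pi(u,q_j))-\xi(v^*)\le B\big(\xi_0(\pi(u,q_j))-\xi_0(v^*)\big)<\frac1{c(v)}.$$

Thus $w(v^*)\ge w(u)-1/m$. Applying this to $u_1,\dots,u_m$ gives integers $r_i$ and levels $t_i^*$. It suffices to file the image under $\{A(u_1,t_1^*),\dots,A(u_m,t_m^*)\}$.

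*Counting the level vectors.* Encode the landmark tree as a word over two brackets and two letters $\mathsf u,\mathsf q$. Each landmark is a pair of brackets. Inside it place the words of its children, a letter $\mathsf u$ for each $u_i$ whose chain ends there, and a letter $\mathsf q$ for each such $q_j$. Arrange these items in leaf order. This is possible because the children occupy disjoint intervals of leaves, and samples whose chains end here lie outside those intervals. The $i$th letter $\mathsf u$ then corresponds to $u_i$.

The word has length at most $4m+2m$. Padding with closing brackets shows that there are at most $4^{6m}$ words.

For each landmark, $c(v)$ is the number of letters $\mathsf q$ inside its brackets. Its level is the sum of $1/c$ over the bracket pairs strictly enclosing it. So the word and $(r_1,\dots,r_m)$ determine $(t_1^*,\dots,t_m^*)$ with no further information about the query. File each image under the pattern obtained from every well-formed word and every $(r_1,\dots,r_m)$, whenever the required ancestors are defined. This gives at most $4^{6m}B^m$ patterns, and the image fits them all. □

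**Lemma A.5.** *Let $h=\lceil\log(mn)\rceil$. For $B=\infty$, the hypotheses of Lemma A.3 can be met with $\sigma=(h+1)^m$ and $C=4h$.*

*Proof.* Let $U$ be the ordered set of leaves that are samples of database images. Build a balanced binary tree of height at most $h$ on $U$, and take its nodes as the cells. File each image under every pattern it fits. There are at most $(h+1)^m$ of these.

For each $j$, the function $u\mapsto\xi(\pi(u,q_j))$ is nondecreasing in leaf order up to $q_j$ and nonincreasing afterwards. Hence $w$ has total variation at most 2 along $U$.

Split $U$ greedily from the left into maximal intervals on which $\max w-\min w\le1/m$. Each interval except the last, extended by the next element, has variation greater than $1/m$. So there are at most $2m$ intervals. Each is a union of at most $2h$ cells. Let $\mathcal F$ consist of these cells, with $\mathrm{val}(I)=\min_Iw$. Every sample $u_i$ lies in a cell of $\mathcal F$ of value at least $w(u_i)-1/m$. □

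**Theorem A.6.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. For every $T,\xi_0,B$ and every database of $n$ images, there is an always $\varepsilon$-correct list index with overhead $\Lambda^{O(1/\varepsilon)}$. On a RAM with unit-cost arithmetic it uses $O(|T|)+\Lambda^{O(1/\varepsilon)}n$ words, is built in expected time $\Lambda^{O(1/\varepsilon)}n|T|$, and answers a query in time $O(|T|/\varepsilon)+\Lambda^{O(1/\varepsilon)}k$.*

*Proof.* Use Lemma A.4 if $\Lambda=B+1$, and Lemma A.5 otherwise. Since $\Lambda\ge2$ and $h\le3\log(n/\varepsilon)$, Lemma A.3 gives the overhead.

Locate the lists by perfect hashing on pattern names [11]. The samples and the functions $c$ and $w$ take $O(|T|+m)$ time to compute. In Lemma A.4, $\mathcal F$ is found by walking down the root path of each $q_j$, in total time $O(m|T|+m^2B)$. In Lemma A.5 it is found in time $O(|T|+mh)$. Enumerating and sorting the patterns and reading their lists takes $\Lambda^{O(m)}k$ time. Repeated images are detected with an array of marks, which are cleared after the query. The construction spends $O(m|T|)+\mathrm{poly}(m,\Lambda)$ expected time per image and pattern. □

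### A.2. The lower bound

**Lemma A.7.** *Suppose there are $R$ queries, each asking for $k\ge2$ images and each having a unique $\varepsilon$-correct set of results. Suppose any two of these sets share at most one image. Then every $\varepsilon$-correct list index has*

$$\Gamma\ge\min\left\{\frac k2,\ \sqrt{\frac{Rk}{32n}}\right\}.$$

*Proof.* Assume $\Gamma\le k/2$, and fix the random choices so that at least $R/2$ of the queries succeed. For a successful query, merge overlapping runs and choose one position in the runs for each result. At least $k-\Gamma\ge k/2$ pairs of chosen positions are consecutive within a run. Their distances sum to at most $\Gamma k$, so at least $k/4$ of these pairs are at distance at most $4\Gamma$.

Each such pair holds two distinct images, so it arises from at most one query. The array has at most $4\Gamma\cdot\Gamma n$ pairs of positions within that distance. Therefore $(R/2)(k/4)\le4\Gamma^2n$. □

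**The curve.** Let $\mathbb F$ be the field with 256 elements. We use the following case of the tower in [12]: for every $G\in\{16,16^2,\dots\}$ there is a function field with constant field $\mathbb F$, genus at most $G$, and at least $15G$ rational places.

Fix distinct rational places $P_0,P_1,\dots,P_{8G}$. Let $L(D)$ be the space of functions with a pole of order at most $D$ at $P_0$ and no other pole. We need these standard facts:

- $L(0)=\mathbb F$, and $D-G+1\le\dim L(D)\le D+1$.
- A nonzero element of $L(D)$ has at most $D$ zeros, counted with multiplicity.

**The polynomials.** Put $e_i=4^{i-1}$, $e_I=\sum_{i\in I}e_i$, and $H_s=e_1+\dots+e_s$. Then $H_s<\frac43e_s$ and $H_{s-1}<\frac13e_s$. Let $V_s$ be the $\mathbb F$-vector space of multilinear polynomials

$$Z=\sum_{I\subseteq\{1,\dots,s\}}\varphi_I\prod_{i\notin I}Y_i,\qquad\varphi_I\in L(2Ge_I).$$

Its dimension is at most $2^s(2GH_s+1)\le8^sG$. A *direction* is an element of $V_s$ of the form

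$$f=\prod_{i=1}^s\big(Y_i-a_i^{e_i}\big),\qquad a_1,\dots,a_s\in L(2G).$$

Directions are monic, and $a\mapsto a^{e_i}$ is injective in characteristic 2. So distinct tuples $(a_i)$ give nonproportional directions, and there are at least $256^{Gs}$ of them.

**The branches.** A *branch* is a pair $b=(j,\beta)$ with $1\le j\le8G$ and $\beta\in\mathbb F$. There are $d=2^{11}G$ branches.

Given $b$ and a polynomial $Z$, expand its coefficients as power series in a local parameter $z$ at $P_j$, and substitute $Y_i=U_i+\beta^{e_i}$. Give $z$ weight 1 and $U_i$ weight $e_i$. Let $\nu_b(Z)\ge0$ be the least weight of a monomial that occurs, with $\nu_b(0)=\infty$. Then

$$\nu_b(Z+Z')\ge\min\{\nu_b(Z),\nu_b(Z')\},\qquad\nu_b(ZZ')=\nu_b(Z)+\nu_b(Z').$$

The second identity holds because the parts of least weight are nonzero polynomials over a field. Since $e_i$ is a power of the characteristic, $Y_i-a^{e_i}=U_i-(a-\beta)^{e_i}$. Hence

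$$\nu_b(Y_i-a^{e_i})=\begin{cases}e_i&\text{if }a(P_j)=\beta,\\0&\text{otherwise.}\end{cases}\tag{2}$$

In particular $\nu_b(f)\le H_s$ for every direction $f$.

**Lemma A.8.** *Let $f$ be a direction and let $Z\in V_s\setminus\mathbb Ff$. Then $\nu_b(Z)<\nu_b(f)$ for at least $4G$ branches $b$.*

*Proof.* Say that $b$ *fails* if $\nu_b(Z)<\nu_b(f)$. We show by induction on $s$ that if $Z\in V_s$ and fewer than $4G$ branches fail, then $Z\in\mathbb Ff$. For $s=0$ we have $V_0=\mathbb F$ and $f=1$.

For $s\ge1$, write $f=(Y_s-a_s^{e_s})f'$ and

$$Z=(Y_s-a_s^{e_s})Z'+E.$$

Here $Z'\in V_{s-1}$ is the coefficient of $Y_s$ in $Z$, and $E$ is $Z$ evaluated at $Y_s=a_s^{e_s}$. The polynomial $E$ is multilinear in $Y_1,\dots,Y_{s-1}$, and its coefficients lie in $L(2GH_s)$.

Of the $8G$ branches $b=(j,a_s(P_j))$, more than $4G$ do not fail. For each of these, (2) gives $\nu_b(Z)\ge\nu_b(f)\ge e_s$ and $\nu_b\big((Y_s-a_s^{e_s})Z'\big)\ge e_s$. Thus $\nu_b(E)\ge e_s$.

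The variables $U_1,\dots,U_{s-1}$ contribute at most $H_{s-1}<e_s/3$ to the weight of a monomial of $E$. So every coefficient of $E$, as a polynomial in the $U_i$, vanishes at $P_j$ to order greater than $\frac23e_s$. The coefficients of $E$ in the $Y_i$ are $\mathbb F$-linear combinations of these, so the same holds for them.

A nonzero coefficient of $E$ would therefore have more than $4G\cdot\frac23e_s>2GH_s$ zeros, which is impossible. Hence $E=0$ and $Z=(Y_s-a_s^{e_s})Z'$. By additivity of $\nu_b$ on products, the same branches fail for $(Z',f')$ as for $(Z,f)$. Induction gives $Z'\in\mathbb Ff'$, so $Z\in\mathbb Ff$. □

**Theorem A.9.** *Let $0<\varepsilon\le2^{-25}$, $\log n\ge\varepsilon^{-3}$ and $B\in\{1,2,\dots,\infty\}$. There are a tree of height at most $B$, a reference prior and a database of $n$ images for which every $\varepsilon$-correct list index has overhead at least $\Lambda^{2^{-27}/\varepsilon}$. If $B=1$, this holds even when all queries use $S=I$.*

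*Proof.* *Parameters.* Let $G$ be the largest power of 16 with $G\le2^{-21}/\varepsilon$. Then $G\ge16$ and $G>2^{-25}/\varepsilon$. Put

$$s=\left\lceil\tfrac1{12}\log\Lambda\right\rceil,\quad H=H_s,\quad V=V_s,\quad\tau=Gs,\quad k=256^\tau,\quad n_0=|V|^\tau.$$

If $s=1$, then $H=1\le B$. If $s\ge2$, then $B+1\ge\Lambda>2^{12(s-1)}\ge4^s$, so again $H\le B$.

Also $\Lambda\le2\log n$, so $16^s\le16\Lambda^{1/3}\le32(\log n)^{1/3}$. Together with $G^2\le2^{-42}(\log n)^{2/3}$, this gives

$$\log n_0\le8\cdot Gs\cdot8^sG\le8G^216^s\le\log n.$$

*Tree and database.* For a branch $b$ and $\ell\ge1$, let $V_{b,\ell}=\{Z\in V:\nu_b(Z)\ge\ell\}$. These subspaces decrease with $\ell$. For each $b$ and $1\le\ell\le H$, create one node at depth $\ell$ for each coset of $(V_{b,\ell})^\tau$ in $V^\tau$. Its parent is the coset containing it at depth $\ell-1$ on the same branch, or the common root if $\ell=1$.

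Each $p\in V^\tau$ determines one leaf on each branch. The image $x_p$ is uniform on these $d$ leaves.

Take $\lfloor n/n_0\rfloor$ copies of this construction that share only the root. They account for at least $n/2$ images. Make any remaining images point masses on one additional leaf, joined to the root by its own path of length $H$. Let $\xi_0=\mathrm{depth}/H$. Since $H\le B$, every prior is admissible.

*Queries.* Fix a copy, a direction $f$, and a coset $p+(\mathbb Ff)^\tau$, which has $k$ elements. Let $J=\{b:\nu_b(f)\ge1\}$, which is nonempty by (2). Let $y$ be uniform on the leaves of $p$ on the branches in $J$. Set $\xi=1$ on all leaves of the tree, and on all nodes of depth at least $\nu_b(f)$ on the branches $b\in J$ of this copy. Set $\xi=0$ elsewhere. If $H=1$, then $\xi=\xi_0$ and $S=I$.

For an image $x_{p'}$ in the same copy,

$$Sim(x_{p'},y)=\frac1{d|J|}\,\Big|\big\{b\in J:\ p'-p\in(V_{b,\nu_b(f)})^\tau\big\}\Big|.$$

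This equals $1/d$ if $p'$ lies in the chosen coset. Otherwise some component of $p'-p$ lies outside $\mathbb Ff$. By Lemma A.8 at least $4G$ branches fail for that component, and they lie in $J$ because $\nu_b\ge0$. The similarity is then smaller than $1/d$ by at least

$$\frac{4G}{d^2}=\frac{2^{-20}}G>\varepsilon.$$

Images outside the copy have similarity $0<1/d-\varepsilon$. So the coset is the only $\varepsilon$-correct set of $k$ results.

*Counting.* Use one query for each copy, direction and coset. Distinct cosets for one direction are disjoint. Cosets for different directions share at most one element, because $\mathbb Ff\cap\mathbb Ff'=\{0\}$. There are at least $256^{Gs}=k$ directions, and the cosets of each cover at least $n/2$ images. Thus $Rk\ge kn/2$, and Lemma A.7 gives

$$\Gamma\ge\frac{\sqrt k}8=2^{4Gs-3}\ge2^{3Gs}\ge\Lambda^{G/4}\ge\Lambda^{2^{-27}/\varepsilon}.\qquad\square$$

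### A.3. Beyond list indexes

We use two published results. SETH is assumed for randomized algorithms.

**(R)** Under SETH, for every $\delta'>0$ there are $\eta,C_0>0$ with the following property. No $O(N^{2-\delta'})$-time algorithm, given two sets of $N$ vectors in $\{0,1\}^d$ with $d\le C_0\log N$, approximates the largest inner product between the sets to within $\eta d$. See [19, proof of Theorem 4.1] and [7].

**(P)** Consider deciding whether a query point lies in any of $n$ stored axis-parallel rectangles in $\{1,\dots,n\}^2$. With $n\,\mathrm{polylog}\,n$ cells of $O(\log n)$ bits, this takes $\Omega(\log n/\log\log n)$ probes [18, Theorem 2 and Reduction 5 of the arXiv version].

**Proposition A.10.** *Consider $\varepsilon$-correct retrieval with $k=1$. Under SETH, for all $\alpha\ge1$ and $0<\delta\le1$ there is a constant $C$ for which construction time $O(n^\alpha)$ with query time $O(n^{1-\delta})$ is impossible, even for $K\le C\log n$, in each of these cases:*

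*(i) $S=I$ and $\varepsilon=1/(C\log n)$;*

*(ii) $\varepsilon=1/C$, and the query supplies a tree of height two with its prior.*

*Unconditionally:*

*(iii) for $B=\infty$ and $\varepsilon<1/16$, the bound in (P) holds for retrieval on a fixed tree with $O(n)$ nodes.*

*Proof.* Apply (R) with $\delta'=\delta/(4\alpha)$, and use $d+2$ classes. A vector $a$ of the first set becomes an image with mass $a_i/d$ on class $i\le d$ and its remaining mass on class $d+1$.

For (i), encode a vector $b$ of the second set in the same way, with the remaining mass on class $d+2$. The similarity is $\langle a,b\rangle/d^2$, so accuracy $\eta/d$ suffices.

For (ii), let $y$ be the point mass on class $d+2$. Place that class and the support of $b$ under one child of the root, and attach all other classes to the root. Set $\xi=0$ at the root and $\xi=1$ elsewhere. The similarity is $\langle a,b\rangle/d$, so accuracy $\eta$ suffices.

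In either case, split the first set into groups of $n=\lceil N^{1/(2\alpha)}\rceil$ vectors. Then $d\le2\alpha C_0\log n$, so a large enough $C$ gives the required accuracy. Index each group, query it with every $b$, and evaluate the returned inner products exactly. Up to logarithmic factors, including repetitions to reduce the error probability, this takes time $N^{3/2}+N^2n^{-\delta}$. The total is $O(N^{2-\delta'})$, contradicting (R).

For (iii), encode the rectangle $[l_1,r_1]\times[l_2,r_2]$ as $p=(r_1,\,n+1-l_1,\,r_2,\,n+1-l_2)$, and the point $(z_1,z_2)$ as $g=(z_1,\,n+1-z_1,\,z_2,\,n+1-z_2)$. The rectangle contains the point exactly when $p\ge g$ in all four coordinates.

Attach four paths of length $n$ to a root, and hang a leaf from each path node. The image of $p$ is uniform on the leaves at positions $p_1,\dots,p_4$ of the respective paths. The query is uniform on the four leaves at position $n$. Its prior is 1 on the subtree of the $g_i$th node of path $i$, for each $i$, and 0 elsewhere. The similarity is $\frac1{16}|\{i:p_i\ge g_i\}|$. An $\varepsilon$-correct answer is therefore a containing rectangle whenever one exists, and $O(1)$ further probes check it. □
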